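# Phase-Locked Remote Synchronization of Identical Kuramoto-Sakaguchi Oscillators: the Fewest Mediators Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillators that share no link can be synchronized by additional oscillators, called mediators. For identical Kuramoto-Sakaguchi oscillators with phase shift $\alpha\in(\pi/4,\pi/2)$, Qin et al. showed that a complete bipartite network with equal weights needs about $n|\cos 2\alpha|$ mediators to hold $n$ such oscillators in a stable phase-locked state. We determine how far this number can be reduced when an undirected network with nonnegative weights may be designed for the given $n$ and $\alpha$, and local exponential stability is required. Three mediators always suffice. For fixed $\alpha$ and all large $n$, the minimum is exactly one on $(0,\pi/4]$, three on $(\pi/4,\pi/3]$, and two on $(\pi/3,\pi/2)$. For fixed $\alpha\in(\pi/4,\pi/2)$, the minimum has order $\sqrt n$ if all edges have unit weight, and order $n$ if mediators may not be linked to each other.

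## I. INTRODUCTION

Distant cortical areas can oscillate in phase although no fiber joins them. One explanation of this *remote synchronization* is that other areas act as relays [2], and the coherence of two areas has been related to how many neighbors they share [3]. This raises the question of how many relays are needed.

Qin, Cao, Anderson, Bassett, and Pasqualetti [1] answered it for one architecture. They joined each of $n$ identical Kuramoto-Sakaguchi oscillators [4] to each of $m<n$ mediators with equal weights. Their threshold says that phase-locked remote synchronization is stable if $m>-n\cos2\alpha$ and unstable if $m<-n\cos 2\alpha$. Once the phase shift $\alpha$ passes $\pi/4$, the number of mediators must therefore grow in proportion to $n$. We keep their oscillators and their notion of stability, and minimize $m$ over networks.

**Related work**: The role of symmetry in remote synchronization with a phase shift was identified in [5], and the role of cycles is examined in [6]. Stability criteria for locked Kuramoto-Sakaguchi states appear in [7]. Large phase shifts can be tolerated by using directed coupling [8] or by detuning a mediator [9], and detuned bipartite networks are analyzed in [10]. Neither device is allowed here. Weights are designed to produce prescribed phase patterns in [11], and [12] shows that breaking structural symmetry can stabilize a cluster. To our knowledge, the linear count of [1] is the best available for identical oscillators with reciprocal coupling, and no lower bound over general topologies was known.

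Our constructions use three classical ideas: separation of time scales [13], sign-stable matrices [14], and the replacement of nodes by groups of nodes [15]. One lower bound uses an argument of Kahan [16].

**Contributions**: We obtain three results. First, with freely chosen weights, three mediators suffice for every $n$ and every $\alpha\in(0,\pi/2)$. We also find the exact minimum for fixed $\alpha$ and large $n$. It is not monotone in $\alpha$: it jumps from one to three after $\pi/4$ and drops to two after $\pi/3$. Second, with the unit weights of [1] and fixed $\alpha>\pi/4$, we construct networks with $O(\sqrt n)$ mediators and prove a lower bound of the same order. Third, for $\alpha>\pi/4$, no weighted bipartite network with the mediators on one side improves the threshold of [1] by a factor of two. Links among mediators are therefore necessary for any sublinear count.

**Paper organization**: Section II defines the minimization problems. Section III states and proves the results, and Section IV concludes. The Appendix contains two matrix lemmas and the proof that two mediators can be insufficient. No proof relies on numerical computation.

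**Notation**: The imaginary unit is $\mathrm j$. We write $\mathcal N_n=\{1,\dots,n\}$ and $x^\pm=\max(\pm x,0)$. The all-one vector is $\mathbf 1$, the coordinate vectors are $\mathbf e_i$, and $\|\cdot\|_F$ is the Frobenius norm. Throughout,
$$c=-\cos2\alpha,\qquad s=\sin2\alpha .$$
Thus $c>0$ means $\alpha>\pi/4$, and $c>1/2$ means $\alpha>\pi/3$.

## II. PROBLEM FORMULATION

Let $n\ge3$, $N=n+m$, and $\alpha\in(0,\pi/2)$. The phases of $N$ oscillators obey
$$\dot\theta_v=\omega+\sum_{v'}a_{vv'}\sin(\theta_{v'}-\theta_v-\alpha). \tag{1}$$
The nodes $1,\dots,n$ are the *mediated oscillators*. All other nodes $r_1,\dots,r_m$ are counted as *mediators*, including any that are adjacent only to other mediators.

**Assumption 1.** The graph is connected, $a_{vv'}=a_{v'v}\ge0$, $a_{vv}=0$, and no two mediated oscillators are adjacent.

**Definition 1 (Stable remote synchronization).** A network *admits stable remote synchronization* if (1) has a solution $\theta^*+(\omega-\Omega)t\mathbf 1$, with $\theta_1^*=\dots=\theta_n^*=0$, that is locally exponentially stable modulo a common rotation.

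The stability requirement is equivalent to the Jacobian $J$ having a simple eigenvalue $0$ and all other eigenvalues in the open left half-plane. We call any matrix with this property *stable*.

Let $m^*(n,\alpha)$ be the least $m$ for which some network satisfying Assumption 1 admits stable remote synchronization. Define $m_{\rm u}(n,\alpha)$ in the same way with all weights in $\{0,1\}$. Define $m_{\rm b}(n,\alpha)$ with arbitrary weights but no edges between mediators.

We use the following form of [1, Theorem 1]: *for $m<n$, the unit-weight complete bipartite network $K_{n,m}$ admits stable remote synchronization if $m>cn$, and does not if $m<cn$.* The condition $m>cn$ is a rewriting of $\tan^2\alpha<(n+m)/(n-m)$.

## III. MAIN RESULTS

**Theorem 1 (Minimum number with arbitrary weights).** Let
$$\bar m(\alpha)=\begin{cases}1,&0<\alpha\le\pi/4,\\ 3,&\pi/4<\alpha\le\pi/3,\\ 2,&\pi/3<\alpha<\pi/2.\end{cases}$$

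(i) For all $n\ge3$, $m^*(n,\alpha)\le\bar m(\alpha)$.

(ii) For each $\alpha$ there is $n_0(\alpha)$ such that $m^*(n,\alpha)=\bar m(\alpha)$ whenever $n\ge n_0(\alpha)$.

**Theorem 2 (Square-root law for unit weights).** For each $\alpha\in(\pi/4,\pi/2)$ there is $C(\alpha)$ such that, for all $n\ge3$,
$$\tfrac18\sqrt{n\,|\sin4\alpha|}\le m_{\rm u}(n,\alpha)\le C(\alpha)\sqrt n .$$

**Theorem 3 (Linear law for unlinked mediators).** For $\alpha\in(\pi/4,\pi/2)$ and $n\ge3$,
$$\frac{cn}{1+c}\le m_{\rm b}(n,\alpha)\le\lfloor cn\rfloor+1 .$$

The lower bounds assume no symmetry of the network or of the mediators' phases. The restriction on $n$ in Theorem 1(ii) is needed, since $K_{n,2}$ works whenever $cn<2$.

Both constructions behind Theorem 1(i) place two mediators in nearly opposite phases and couple them strongly. Their forces nearly cancel at the locked state, and the linearization acquires a fast oscillatory mode. The trace of $J$ then decides whether this mode is damped.

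### A. Intermediate Results

Put $\lambda_v=-J_{vv}$. The locking equations and the definition of $\lambda_v$ combine into
$$\sum_{v'}a_{vv'}e^{\mathrm j(\theta^*_{v'}-\theta^*_v-\alpha)}=\lambda_v-\mathrm j\Omega . \tag{2}$$
Since the weights are symmetric, the sum of the left-hand sides is a real multiple of $e^{-\mathrm j\alpha}$. Hence
$$-\operatorname{tr}J=\sum_v\lambda_v=N\Omega\cot\alpha . \tag{3}$$
In particular, stability implies $\Omega>0$.

For $i\in\mathcal N_n$ and $p\in\mathcal N_m$, write
$$a_{ip}=a_{ir_p},\quad d_p=\sum_i a_{ip},\quad y_p=\theta^*_{r_p},\quad u_p=y_p+\alpha,\quad t_p=\cos u_p,\quad b_p=\cos(u_p-2\alpha).$$
Then $J_{ir_p}=a_{ip}b_p$ and $J_{r_pi}=a_{ip}t_p$. At a mediated oscillator, (2) reads
$$g_i:=\sum_pa_{ip}e^{\mathrm ju_p}=(\lambda_i-\mathrm j\Omega)e^{2\mathrm j\alpha},\qquad \operatorname{Re}g_i=s\Omega-c\lambda_i,\qquad \mu_i:=\operatorname{Im}g_i=s\lambda_i+c\Omega. \tag{4}$$
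When $m=2$, let $a=a_{r_1r_2}$ and $\delta=u_2-u_1$. The mediators' locking equations are then
$$d_1\sin u_1=\Omega+a\sin(\delta-\alpha),\qquad d_2\sin u_2=\Omega-a\sin(\delta+\alpha). \tag{5}$$

**Lemma 1 (Damping of a fast mode).** Let $J_K$ be real singular matrices with a common trace $\tau$. Suppose that $J_K/K\to J_\infty$ as $K\to\infty$, where $J_\infty$ has rank two and a pair of nonzero imaginary eigenvalues. Let the columns of $V$ and the rows of $W$ be bases of its right and left kernels. Suppose that $J_KV$ is bounded and that $B=(WV)^{-1}WJ_KV$ does not depend on $K$. If $B$ is stable and $\tau<\operatorname{tr}B$, then $J_K$ is stable for large $K$.

*Proof.* In the splitting $\ker J_\infty\oplus\operatorname{im}J_\infty$,
$$J_K=\begin{bmatrix}B&o(K)\\O(1)&K(F+o(1))\end{bmatrix},$$
where $F$ is an invertible $2\times2$ matrix. Taking a Schur complement gives $K^{-2}\det(zI-J_K)\to\det F\,\det(zI-B)$, locally uniformly in $z$. So all but two eigenvalues converge to those of $B$. The one that converges to $0$ equals $0$, because $J_K$ is singular. The remaining two, divided by $K$, converge to the eigenvalues of $F$. They are therefore complex conjugates, and their real part tends to $(\tau-\operatorname{tr}B)/2<0$. ∎

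**Proposition 1 (Three mediators).** If $0<c\le1/2$, then $m^*(n,\alpha)\le3$.

*Proof.* If $cn<2$, use $K_{n,2}$. Otherwise, join each of $r_1,r_2$ to each of $1,\dots,n,r_3$, with the following weights. Let
$$L_1=\frac{2-c(n+1)}s<0,\qquad L_2=\frac{n+1-2c}s>0,$$
$$H=e^{\mathrm j\alpha}\big(L_1-\mathrm j(n+1)\big)=e^{-\mathrm j\alpha}(L_2+2\mathrm j).$$
Put $H_0=e^{\mathrm j\alpha}(1-\mathrm jn)$, $H_3=H-H_0$, $Z=KHe^{\mathrm j\varphi}$, and
$$E_{01}=\tfrac12H_0+Z,\quad E_{02}=\tfrac12H_0-Z,\quad E_{31}=\tfrac12H_3-Z,\quad E_{32}=\tfrac12H_3+Z .$$
Then $E_{01}E_{32}/(E_{02}E_{31})=1+e^{-\mathrm j\varphi}/K+O(K^{-2})$, uniformly in $\varphi$. For large $K$, the intermediate value theorem gives $\varphi=O(1/K)$ at which this ratio is real and positive. Hence we can define positive weights and phases $y_1,y_2,y_3$ consistently by
$$n\,a_{ip}e^{\mathrm jy_p}=E_{0p},\qquad a_{r_3r_p}e^{\mathrm j(y_p-y_3)}=E_{3p}\qquad(p=1,2).$$
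The array $E$ has row sums $H_0,H_3$ and column sums $H/2$. So (2) holds with
$$\Omega=1,\quad \lambda_i=1/n,\quad \lambda_{r_3}=L_1-1,\quad \lambda_{r_1}=\lambda_{r_2}=L_2/2 .$$

Vectors supported on $\mathcal N_n$ with zero sum are eigenvectors of $J$ with eigenvalue $-1/n$. A complementary invariant space consists of the vectors with a common entry $x$ on $\mathcal N_n$ and entries $\xi_p$ at $r_p$. Let $J_K$ be the restriction of $J$ to it. Its trace is $\tau=1-1/n-L_1-L_2$, and $J_\infty$ is the matrix of the system
$$n\dot x=-\dot\xi_3=L_1(\xi_1-\xi_2),\qquad \dot\xi_1=-\dot\xi_2=L_2(x-\xi_3).$$
This matrix has rank two, and its nonzero eigenvalues satisfy $z^2=2(1+1/n)L_1L_2<0$. Its kernel is $\{x=\xi_3,\ \xi_1=\xi_2\}$, and its left kernel is spanned by the functionals $nx+\xi_3$ and $\xi_1+\xi_2$.

When $J_K$ acts on this kernel, all terms containing $Z$ cancel. So $J_KV$ is constant, and $B$ is given by
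$$(n+1)\dot x=L_1(\xi_1-x),\qquad 2\dot\xi_1=L_2(x-\xi_1).$$
The eigenvalues of $B$ are $0$ and
$$\operatorname{tr}B=-\frac1s\Big(\frac2{n+1}+\frac{n+1}2-2c\Big)<0 .$$
Finally, $c\le1/2$ gives
$$\tau-\operatorname{tr}B=1-\frac1n-\frac1s\Big(\frac{2n}{n+1}+(n+1)\big(\tfrac12-c\big)\Big)<0 .$$
Lemma 1 applies. ∎

**Proposition 2 (Two mediators).** If $c>1/2$, then $m^*(n,\alpha)\le2$.

*Proof.* We first realize prescribed values $\lambda_1,\dots,\lambda_n$. Set $\Omega=1$, so that (4) fixes $g_i$ and $\mu_i$. Suppose that all $\mu_i>0$ and that $M:=\sum_i\mu_i>2$. For small $\eta>0$, take
$$\delta=\pi-\eta,\qquad a=\frac{M-2}{2\sin\alpha\cos\eta}.$$
The right-hand sides of (5) are then $P_{1,2}=1+a\sin(\alpha\pm\eta)>0$, and $P_1+P_2=M$. By the intermediate value theorem, some $u_1\in(0,\eta)$ satisfies
$$P_1\cot u_1-P_2\cot(\eta-u_1)=\operatorname{Re}\sum_ig_i .$$
With $u_2=u_1+\delta$, this gives $\sum_ig_i=\sum_p(P_p/\sin u_p)e^{\mathrm ju_p}$.

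Define $a_{i1},a_{i2}$ as the coordinates of $g_i$ in the real basis $e^{\mathrm ju_1},e^{\mathrm ju_2}$ of $\mathbb C$. Then $d_p=P_p/\sin u_p$, so both (4) and (5) hold. By Cramer's rule, as $\eta\to0$,
$$a_{ip}=Kw_i+O(1)>0,\qquad\text{where } K=M/\eta,\quad w_i=\mu_i/M .$$

Next we compute the matrices of Lemma 1. Use coordinates $x\in\mathbb R^n$ on the mediated oscillators and $\xi_1,\xi_2$ on the mediators, and put $X=w^\top x$. Since $a$ stays bounded, $J_\infty$ is given by
$$\dot x=c\,w(\xi_2-\xi_1),\qquad \dot\xi_1=X-\xi_1,\qquad\dot\xi_2=\xi_2-X .$$
It has rank two. The variables $X-\xi_1$ and $\xi_2-X$ satisfy a closed system with characteristic equation $z^2=1-2c\|w\|^2$. The kernel is $\{\xi_1=\xi_2=X\}$, and the left kernel is spanned by the functionals $x_i-cw_i(\xi_1+\xi_2)$.

Applied to a vector in the kernel, $J$ gives $-\lambda_i(x_i-X)$ at node $i$ and $t_p\sum_ia_{ip}(x_i-X)$ at node $r_p$. These entries are bounded, because $\sum_iw_i(x_i-X)=0$. By (4), $-c\sum_pt_pa_{ip}=\lambda_i-s\mu_i$. It follows that
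$$B=-(I-2c\,ww^\top)^{-1}\sum_i\lambda_i(\mathbf e_i-w)(\mathbf e_i-w)^\top. \tag{6}$$

Now choose $\lambda_2=-\sigma$ and $\lambda_3=\dots=\lambda_n=\sigma^2$, with $0<\sigma<c/s$, and let $\lambda_1\to\infty$. Then $w=\mathbf e_1+O(1/\lambda_1)$, so the term $i=1$ in (6) tends to zero. Thus $B$ converges to the matrix $B_\infty$ of
$$\dot x_1=-\gamma\sum_{i\ge2}\lambda_i(x_i-x_1),\qquad \dot x_i=-\lambda_i(x_i-x_1)\quad(i\ge2),$$
where $\gamma=1/(2c-1)>1$. The eigenvalues of $B_\infty$ are $0$, the number $-\sigma^2$ with multiplicity $n-3$, and the eigenvalues of
$$\begin{bmatrix}-(\gamma-1)\sigma&\gamma(n-2)\sigma^2\\-\gamma\sigma&(\gamma(n-2)-1)\sigma^2\end{bmatrix}.$$
This block has determinant $(\gamma(n-1)-1)\sigma^3>0$, and its trace is negative for small $\sigma$. Also $\operatorname{tr}B_\infty=O(\sigma)$, whereas $\tau=-(n+2)\cot\alpha$ by (3).

Fix $\sigma$ so small that $B_\infty$ is stable and $\tau<\operatorname{tr}B_\infty$. Since $B\mathbf 1=0$, both properties pass to $B$ for large $\lambda_1$. Fix such a $\lambda_1$ for which also $M>2$ and $2c\|w\|^2>1$. Lemma 1 now gives stability for small $\eta$. ∎

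The next proposition shows that the condition $c>1/2$ is sharp. It is proved in the Appendix.

**Proposition 3 (Failure of two mediators).** Fix $\alpha\in(\pi/4,\pi/3]$. For all sufficiently large $n$, no network satisfying Assumption 1 with $m=2$ admits stable remote synchronization.

For unit weights we will arrange the mediators in seven groups along a path. Given $k_1,\dots,k_7>0$ and $h_1,h_4,h_7>0$, set the other $h_p$ to zero. Define real functions $\ell_p,F_p,\ell_0$ of $y\in\mathbb R^7$ by
$$\ell_p+\mathrm jF_p=\Big(h_p+\sum_{|p'-p|=1}k_{p'}e^{\mathrm jy_{p'}}\Big)e^{-\mathrm j(y_p+\alpha)},\qquad \ell_0=\sum_ph_pk_p\cos(y_p-\alpha). \tag{7}$$

**Lemma 2 (A seven-group pattern).** Let $\alpha\in(\pi/4,\pi/2)$. There are positive integers $k_1,\dots,k_7,h_1,h_4,h_7$ and a zero $y$ of $F$ at which $\partial F/\partial y$ is Hurwitz, $\ell_0>0$, and $\ell_0\ell_p>h_p^2$ for all $p\in\mathcal N_7$.

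*Proof.* Let $P$ be the adjacency matrix of the path on seven vertices. Its kernel is spanned by $f=(1,0,-1,0,1,0,-1)^\top$. The vector $\zeta^0=(1,-2,-1,2,-1,-2,1)^\top$ is orthogonal to $f$, and $-P\zeta^0=(2,0,0,2,0,0,2)^\top$. Put
$$h=-P\zeta^0+\frac{4\varepsilon}c\mathbf e_1,\qquad \zeta=(\varepsilon e^{\mathrm j\alpha}I-P)^{-1}h,\qquad k_pe^{\mathrm jy_p}=\zeta_p .$$
Then (7) gives $F_p=0$ and $\ell_p=\varepsilon k_p$. As $\varepsilon\downarrow0$, the spectral decomposition of $P$ gives
$$\zeta\to\zeta^0+c^{-1}e^{-\mathrm j\alpha}f,\qquad \ell_0=\operatorname{Re}(e^{-\mathrm j\alpha}h^\top\zeta)\to8\cos\alpha>0 .$$
The even entries of the limit vector are real and nonzero. Its odd entries satisfy
$$\frac{|\operatorname{Re}\zeta_p|}{|\operatorname{Im}\zeta_p|}\le\frac{c+\cos\alpha}{\sin\alpha}<\tan\alpha ,$$
where the last inequality is equivalent to $c\cos\alpha<c$. So for small $\varepsilon$,
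$$\frac{\partial F_p}{\partial y_{p+1}}\frac{\partial F_{p+1}}{\partial y_p}=k_pk_{p+1}\big(\cos^2(y_{p+1}-y_p)-\sin^2\alpha\big)<0 .$$
The tridiagonal matrix $\partial F/\partial y$ is therefore diagonally similar to $-\operatorname{diag}(\ell_p)$ plus a skew-symmetric matrix. Hence it is Hurwitz.

By the implicit function theorem, we can move the ten positive parameters to rational values while keeping a Hurwitz zero with $\ell_0,\dots,\ell_7>0$. Multiplying all parameters by $R$ preserves this zero. It multiplies $\ell_0\ell_p$ by $R^3$ and $h_p^2$ by $R^2$. Take $R$ to be a large common multiple of the denominators. ∎

### B. Proof of Theorem 1

For $\alpha\le\pi/4$ we have $c\le0$, so the star $K_{n,1}$ works by [1]. Together with Propositions 1 and 2, this proves (i).

Connectedness requires $m\ge1$. If $\alpha>\pi/4$, a network with $m=1$ has no edge between mediators, so Theorem 3 (proved independently below) gives $n\le1+1/c$. Thus $m^*\ge2$ for larger $n$. Proposition 3 excludes $m=2$ for $\alpha\in(\pi/4,\pi/3]$ and large $n$. This proves (ii). ∎

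### C. Proof of Theorem 2

*Upper bound.* Take the integers of Lemma 2 and let $k=\sum_pk_p$. Split $\mathcal N_k$ into seven sets of sizes $k_1,\dots,k_7$, and let $p(l)$ be the index of the set containing $l$. Let $Q>\max_ph_p$ satisfy $Q\equiv1\pmod{k!}$. Then the difference of any two distinct elements of $\mathcal N_k$ is invertible in $\mathbb Z_Q$.

The mediated oscillators are the points $x\in\mathbb Z_Q^2$. The mediators are the pairs $(l,\sigma)\in\mathcal N_k\times\mathbb Z_Q$, and $(l,\sigma)$ belongs to group $p(l)$. The edges, all of weight one, are as follows:

- $(l,\sigma)$ is adjacent to $(l',\sigma')$ when $|p(l)-p(l')|=1$;
- $x$ is adjacent to $(l,\sigma)$ when $x_1+lx_2-\sigma\in\{1,\dots,h_{p(l)}\}$ modulo $Q$.

Each mediated oscillator has $h_pk_p$ neighbors in group $p$. Each mediator in group $p$ has $h_pQ$ mediated neighbors and $k_{p'}Q$ neighbors in each adjacent group $p'$. So the states that are constant on the mediated oscillators and on each group form an invariant set. On it, the group phases relative to the mediated phase obey
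$$\dot y_p=QF_p(y)-\sum_{p'}h_{p'}k_{p'}\sin(y_{p'}-\alpha).$$
Divide by $Q$ and apply the implicit function theorem. For large $Q$, this system has a Hurwitz equilibrium at which the inequalities of Lemma 2 still hold. This accounts for eight eigenvalues of $J$, including the rotational zero.

The remaining modes are of three kinds.

1. Consider vectors that vanish on the mediated oscillators, depend only on $l$ on the mediators, and have zero sum on each group. They form a space of dimension $k-7$, with eigenvalues $-Q\ell_p<0$.

2. Fix $l$, put $p=p(l)$, and let $\chi$ be a nontrivial character of $\mathbb Z_Q$. Take the vector $\chi(x_1+lx_2)$ on the mediated oscillators and the vector $\chi(\sigma)$ on the mediators $(l,\cdot)$, each extended by zero. The first sums to zero on every line $x_1+l'x_2=\text{const}$ with $l'\ne l$. The second sums to zero on its group. They therefore span an invariant plane, on which $J$ acts by
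$$\begin{bmatrix}-\ell_0&\overline{\hat h}\,b_p\\ Q\hat h\,t_p&-Q\ell_p\end{bmatrix},\qquad \hat h=\sum_{\sigma=1}^{h_p}\chi(\sigma).$$
The trace is negative. The determinant is real and at least $Q(\ell_0\ell_p-h_p^2)>0$. So each of these $k(Q-1)$ blocks is Hurwitz.

3. The characters of $\mathbb Z_Q^2$ used in item 2 are distinct. Each of the other $Q^2-1-k(Q-1)$ nontrivial characters sums to zero on all lines $x_1+lx_2=\text{const}$, $l\in\mathcal N_k$. It is therefore an eigenvector with eigenvalue $-\ell_0<0$.

These spaces are mutually orthogonal. Together with the first eight modes, their dimensions add up to $Q^2+kQ$. Hence $J$ is stable.

Given $n$, take the smallest admissible $Q$ with $Q^2\ge n$, so that $Q\le\sqrt n+O_\alpha(1)$. Count the $Q^2-n$ surplus points as mediators. Then $m=kQ+Q^2-n=O_\alpha(\sqrt n)$.

*Lower bound.* Consider any unit-weight network that admits stable remote synchronization. If $n<20m$, then $m^2>n/20$ and the bound holds. So assume $n\ge20m$.

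Equation (2) gives $0<\Omega\le m$ at a mediated oscillator. At $r_p$ it gives $d_p|\sin u_p|\le2m$ and $|\lambda_{r_p}-\mathrm j\Omega|\ge d_p-m$. Therefore
$$\sum_i|\mu_i|\le2m^2,\qquad |\lambda_{r_p}|\ge d_p-2m. \tag{8}$$

We claim that $c\Omega(n-m)<4m^2$. Suppose not, and put $\rho=c\Omega/s\ge4m^2/n$. Stability gives $|\det(\rho I-J)|\ge\rho^N$. By (4), $\rho I-J$ differs from $\operatorname{diag}(\mu_1/s,\dots,\mu_n/s,0,\dots,0)$ by a matrix of rank at most $2m$. So its $n-m$ smallest singular values have sum at most $2m^2/s\le\rho(n-m)/2$. The other $2m$ are at most $\rho+2N\le\rho(1+n^2/m^2)$. The inequality of arithmetic and geometric means now gives
$$2^{\,n/m-1}\le(1+n^2/m^2)^2 .$$
This is false for $n/m\ge20$, which proves the claim. In particular, $cN\Omega\le5m^2$.

By (3), (4), and (8),
$$\sum_p\lambda_{r_p}=N\Omega\cot\alpha+\frac{cn\Omega-\sum_i\mu_i}s\le\frac{12m^2}{cs}.$$
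Let $D=\sum_pd_p$. Connectedness gives $D\ge n$. The skew-symmetric part of $J$ has squared Frobenius norm at most $2D+m^2$. Lemma 3 in the Appendix and the Cauchy-Schwarz inequality then give $\sum_p\lambda_{r_p}^-\le\sqrt{m(2D+m^2)}$. Thus
$$D-2m^2\le\sum_p|\lambda_{r_p}|\le\frac{12m^2}{cs}+2\sqrt{m(2D+m^2)}\le\frac{12m^2}{cs}+\frac{2D+m^2}4+4m .$$
Since $2cs=|\sin4\alpha|\le1$, we obtain $n\le D\le31m^2/(cs)=62m^2/|\sin4\alpha|$. ∎

### D. Proof of Theorem 3

For the upper bound, take $K_{n,m}$ with $m=\lfloor cn\rfloor+1\le n$. If $m<n$, apply [1]. If $m=n$, the in-phase state is locked and its Jacobian is $-\cos\alpha$ times the graph Laplacian, which is stable.

For the lower bound, the absence of edges between mediators gives $d_p\sin u_p=\Omega>0$. Hence $\mu_i\ge0$ and $\sum_i\mu_i=m\Omega$. By (4), $\lambda_i\ge0$ implies $\mu_i\ge c\Omega$. So at most $m/c$ of the $\lambda_i$ are nonnegative.

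It remains to count the negative ones. If $t_pb_p=0$, then the row or the column of $r_p$ vanishes off the diagonal. Deleting all such mediators leaves a matrix $J'$ whose spectrum is contained in that of $J$. Let $G$ be diagonal, with entries $1$ on $\mathcal N_n$ and $b_p/t_p$ at the remaining mediators.

For every $z>0$, the matrix $G(zI-J')$ is symmetric and nonsingular. Letting $z\to\infty$ shows that it has the inertia of $G$, and hence at most $m$ negative eigenvalues. It contains $\operatorname{diag}(z+\lambda_i)$ as a principal submatrix. Letting $z\downarrow0$ shows that at most $m$ of the $\lambda_i$ are negative. Thus $n\le m/c+m$. ∎

## IV. CONCLUSION

For a fixed phase shift in $(\pi/4,\pi/2)$, the number of mediators needed for stable phase-locked remote synchronization depends on how they may be wired. It has order $n$ when they are unlinked and order $\sqrt n$ when links are allowed but all weights equal one. With free weights and large $n$, it is exactly three for $\alpha\le\pi/3$ and two for $\alpha>\pi/3$.

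These results are local and give no estimate of the basins of attraction. The networks depend on $\alpha$, and in Proposition 2 the exact equality of the mediated phases relies on tuned weights. We leave open an explicit value of $n_0(\alpha)$ and the best constant in the square-root law.

## APPENDIX

The first lemma follows the Schur-form argument of Kahan [16].

**Lemma 3.** If a real matrix $J$ has no eigenvalue with positive real part, then $\sum_v(J_{vv}^+)^2\le\|(J-J^\top)/2\|_F^2$.

*Proof.* Write $J=U(T+R)U^*$, with $U$ unitary, $T$ diagonal, and $R$ strictly upper triangular. The symmetric part of $J$ is the sum of the negative semidefinite matrix $U(\operatorname{Re}T)U^*$ and $Y=U(R+R^*)U^*/2$. So $J_{vv}\le Y_{vv}$. Moreover, $\|Y\|_F=\|(R-R^*)/2\|_F\le\|(J-J^\top)/2\|_F$. ∎

From now on $m=2$. Let $J_r$ be the mediator block of $J$, let $\mathbf a_i=(a_{i1},a_{i2})^\top$, and let $\Pi(z)=\prod_i(z+\lambda_i)$. Then
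$$\det(zI-J)=\Pi(z)\det S(z),\qquad S(z)=zI-J_r-\operatorname{diag}(t_1,t_2)\sum_i\frac{\mathbf a_i\mathbf a_i^\top}{z+\lambda_i}\operatorname{diag}(b_1,b_2). \tag{9}$$
If $\sin\delta\ne0$, solving (4) gives
$$\mathbf a_i=\lambda_i\beta+\Omega\beta', \tag{10}$$
where $\beta,\beta'\in\mathbb R^2$ do not depend on $i$ and have entries bounded by $1/|\sin\delta|$.

**Lemma 4.** Let $m=2$ and $\Omega\neq0$. A real interval containing $k$ of the numbers $-\lambda_1,\dots,-\lambda_n$ contains at least $k-7$ eigenvalues of $J$, both counted with multiplicity.

*Proof.* Suppose first that $\sin\delta=0$. Then all $g_i$ lie on one line through the origin, so by (4) all $\lambda_i$ coincide. Vectors on $\mathcal N_n$ with $\sum_ix_i\mathbf a_i=0$ show that $-\lambda_1$ has multiplicity at least $n-2$.

Otherwise, put $\mathbf a(z)=\Omega\beta'-z\beta$, so that $\mathbf a_i=\mathbf a(z)+(z+\lambda_i)\beta$. The sum in (9) equals $\mathbf a(z)\mathbf a(z)^\top\Pi'/\Pi$ plus a matrix that is affine in $z$. The first term has rank at most one, so
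$$\det(zI-J)=R_0\Pi+R_1\Pi'$$
for real polynomials $R_0,R_1$ with $\deg R_1\le3$. The case $R_1\equiv0$ is immediate.

Suppose the $k$ numbers take $l$ distinct values. Repeated roots of $\Pi$ supply $k-l$ eigenvalues. In each of the $l-1$ gaps between consecutive values, $\Pi'/\Pi$ runs from $+\infty$ to $-\infty$. So the open gap contains an eigenvalue unless $R_1$ vanishes on its closure. This exception affects at most six gaps. ∎

*Proof of Proposition 3.* Suppose that stable states exist along a sequence $n\to\infty$. Rescale the weights so that $a+d_1+d_2=1$. Label the nodes so that $\lambda_1\ge\dots\ge\lambda_n$ and $\delta\in[0,\pi]$. Put
$$\nu=n\Omega,\qquad\Lambda=\sum_i\lambda_i,\qquad w_i=a_{i1}+a_{i2}.$$
By (4), $|\lambda_i|\le w_i$ and $\Omega\le w_i$. Hence $\sum_i|\lambda_i|\le1$ and $0<\nu\le1$.

*Step 1: Location of the phases.* Since $J$ has no positive eigenvalue, Lemma 4 allows at most seven negative $\lambda_i$. It also shows that the $k$-th smallest real eigenvalue is at most $-\lambda_{k+7}^+$. With (3), this gives
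$$\lambda_{n-7}\ge0,\qquad\sum_{i\ge8}\lambda_i^+\le N\Omega\cot\alpha . \tag{11}$$
In particular, $\lambda_{n-7}\le(1+o(1))\Omega\cot\alpha$. By (4),
$$\arg g_i=2\alpha-\operatorname{arccot}(\lambda_i/\Omega)\in(2\alpha-\pi,2\alpha),$$
so $2\alpha-\pi/2\le\arg g_{n-7}\le\alpha+o(1)$.

Every $g_i$ lies in the sector from $u_1$ to $u_2$. Choose real representatives with $u_1\le\arg g_{n-7}\le u_2=u_1+\delta$. Then $u_1>-\pi$. If $u_1\le0$, the first equation of (5) forces $\delta<\alpha$. So in every case $[u_1,u_2]\subset(\alpha-\pi/2,\pi+2\alpha)$ for large $n$. It follows that $\arg g_i>\alpha-\pi/2$, that is, $\lambda_i>-\Omega\tan\alpha$, for all $i$. Hence $\sum_i\lambda_i^-=O(\Omega)$.

Adding the equations (5) and using (4) gives
$$-2a\sin\alpha\cos\delta=s\Lambda+c\nu-2\Omega\ge(c-o(1))\nu. \tag{12}$$
So $\delta>\pi/2$, and therefore $u_1>0$. If $u_2>\pi$, the second equation of (5) forces $\delta<\pi-\alpha$. Altogether,
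$$0<u_1\le\alpha+o(1),\qquad u_1+\pi/2<u_2\le\pi+o(1). \tag{13}$$

Pass to a subsequence along which $a,d_p,u_p,\nu$ converge. If $\lim a>0$, then (5) gives $\lim u_1>0$. In that case $\lim\delta\in[\pi/2,\pi)$, and the vectors $\beta,\beta'$ in (10) are bounded.

*Step 2: The case $\lim\nu>0$.* Here $\lim a>0$ by (12). Take $z=n^{-1/2}$. For large $n$, all $z+\lambda_i\ge z/2$, so stability and (9) give $\det S(z)>0$. Define
$$A_p=\sum_i\frac{z\,a_{ip}}{z+\lambda_i},\qquad \Gamma=\sum_i\frac{a_{i1}a_{i2}}{z+\lambda_i},\qquad L=\sum_pb_pA_p=\sum_i\frac{z\lambda_i}{z+\lambda_i}.$$
The numbers $A_p$ and $\Gamma$ are nonnegative and bounded. For $\Gamma$, this uses $a_{i2}=O(z+\lambda_i)$, which follows from (10). By (11), $-o(1)\le L\le\nu\cot\alpha+o(1)$. Since $s-c\cot\alpha=\cot\alpha$, (4) gives
$$t_1A_1+t_2A_2=s\Omega(n-L/z)-cL\ge\nu\cot\alpha-o(1).$$

The row sums of $S(z)$ are $z+t_pA_p$, because $J\mathbf 1=0$. Its off-diagonal entries are
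$$S_{12}=-a\cos(\delta-\alpha)-t_1b_2\Gamma,\qquad S_{21}=-a\cos(\delta+\alpha)-t_2b_1\Gamma .$$
Expanding the determinant,
$$\det S(z)=t_1t_2(A_1A_2+\Gamma L)+a\cos\alpha\cos\delta\,(t_1A_1+t_2A_2)-a\sin\alpha\sin\delta\,(t_1A_1-t_2A_2)+o(1).$$
By (13), $t_1>0>t_2$ and $\cos\delta<0$. So the first two terms are at most $o(1)$. The third is at most $-a\nu\cos\alpha\sin\delta+o(1)$, which has a negative limit. This contradicts $\det S(z)>0$.

*Step 3: A quadratic estimate.* We may now assume $\nu\to0$. All eigenvalues have nonpositive real part, so
$$\operatorname{tr}J^2\le(\operatorname{tr}J)^2=O(\nu^2). \tag{14}$$
Let $\mathbf b=(b_1,b_2)^\top$ and $\mathbf d=(d_1,d_2)^\top$, and define the bilinear form
$$q(x,x')=(\mathbf b^\top x)(\mathbf b^\top x')+2\sum_pt_pb_px_px'_p .$$
Put $\Delta=\operatorname{tr}J_r^2+q(\mathbf d,\mathbf d)$. Since $\mathbf b^\top\mathbf a_i=\lambda_i$,
$$\operatorname{tr}J^2=\operatorname{tr}J_r^2+\sum_iq(\mathbf a_i,\mathbf a_i)=\Delta-\sum_{i\ne k}q(\mathbf a_i,\mathbf a_k). \tag{15}$$

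Write $\kappa=\cos^2\alpha\ge1/4$, $C_0=\cos\delta$, and $C_p=\cos y_p$. Taking moduli in (2) at the two mediators, and in its sum over $\mathcal N_n$, gives
$$\lambda_{r_1}^2+\Omega^2=d_1^2+a^2+2ad_1C_2,\qquad \lambda_{r_2}^2+\Omega^2=d_2^2+a^2+2ad_2C_1,$$
$$\Lambda^2+\nu^2=d_1^2+d_2^2+2d_1d_2C_0 .$$
Also $t_pb_p=C_p^2-\sin^2\alpha$ and $\operatorname{tr}J_r^2=\lambda_{r_1}^2+\lambda_{r_2}^2+2a^2(C_0^2-\sin^2\alpha)$. Therefore
$$\tfrac12\Delta=a^2(\kappa+C_0^2)+a(d_1C_2+d_2C_1)+\big[d_1^2(\kappa+C_1^2)+d_2^2(\kappa+C_2^2)+d_1d_2C_0\big]+O(\nu^2).$$

For the second term, $\sum_pd_pe^{\mathrm jy_p}=e^{\mathrm j\alpha}(\Lambda-\mathrm j\nu)$ implies
$$d_1C_2+d_2C_1=\Lambda\cos(u_1+u_2-3\alpha)+O(\nu).$$
The cosine is nonnegative, by (13) and $\pi/4<\alpha\le\pi/3$. Since $\Lambda\ge-O(\Omega)$, this term is at least $-O(\nu)$.

For the bracket, regard (5) and $\sum_pd_p\sin(\alpha-y_p)=\nu$ as a linear system for $(a,d_1,d_2)$ with right-hand side $(\Omega,\Omega,\nu)$. Expansion shows that its determinant is $2\sin\alpha\,(\kappa-C_0C_1C_2)$. Since $a+d_1+d_2=1$, multiplication by the adjugate shows that this determinant is $O(\nu)$. Thus $|C_1C_2|\ge\kappa-O(\nu)$, and the bracket is at least
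$$d_1d_2(2\kappa+2|C_1C_2|-1)\ge d_1d_2(4\kappa-1)-O(\nu)\ge-O(\nu).$$
We have shown that
$$\Delta\ge2\kappa a^2-O(\nu). \tag{16}$$

*Step 4: The case $\nu\to0$ and $\lim a>0$.* By (10),
$$\sum_iq(\mathbf a_i,\mathbf a_i)=q(\beta,\beta)\sum_i\lambda_i^2+o(1),\qquad q(\mathbf d,\mathbf d)=q(\beta,\beta)\Lambda^2+o(1).$$
Since $0\le\sum_i\lambda_i^2\le\Lambda^2+o(1)$, (15) gives $\operatorname{tr}J^2\ge\min(\operatorname{tr}J_r^2,\Delta)-o(1)$.

In the limit, (5) and (2) give $\lambda_{r_1}=a\sin(u_2-\alpha)/\sin u_1$. This is at least $a$, because $u_1<u_2-\alpha\le\pi-u_1$ by (13). Also $\lambda_{r_2}^2\ge a^2$ in the limit, because $C_1>0$. Hence $\operatorname{tr}J_r^2\ge2\kappa a^2-o(1)$. Together with (16), this contradicts (14).

*Step 5: The case $\nu\to0$ and $a\to0$.* The equality in (12) gives $\Lambda\to0$. So $d_1e^{\mathrm ju_1}+d_2e^{\mathrm ju_2}\to0$, while $d_1+d_2\to1$. By (13), $u_1\to0$ and $u_2\to\pi$. Thus $t_pb_p\to-c$ and $0<\varepsilon:=\max_p|\sin u_p|\to0$.

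For $i\le n-7$ we have $\lambda_i\ge0$ and $s\lambda_i+c\Omega=\mu_i\le\varepsilon w_i$. Hence $w_i\ge c\Omega/\varepsilon$, and both $\lambda_i$ and $|g_i|$ are $O(\varepsilon w_i)$. The bound on $|g_i|$ gives $a_{ip}=(1/2+o(1))w_i$. Consequently, uniformly over $i\le n-7$ and all $k$,
$$-q(\mathbf a_i,\mathbf a_k)=(c+o(1))w_iw_k .$$
If both $i,k>n-7$, then $-q(\mathbf a_i,\mathbf a_k)\ge-\lambda_i\lambda_k\ge-O(\Omega^2)$. For all but at most one $i$, we have $\sum_{k\ne i}w_k\ge1/3$. So for large $n$, (15) and (16) give
$$\operatorname{tr}J^2\ge\frac{c^2(n-8)\Omega}{6\varepsilon}-O(\nu).$$
Thus $\operatorname{tr}J^2/\nu\to\infty$, which contradicts (14). All cases are excluded. ∎
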